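# Maximum likelihood population estimates can be finite yet superpolynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**—The maximum likelihood estimate of a population size from $n$ uniform samples is either infinite or below $n^2$. We ask whether such a gap remains when the likelihood of the observed repeats is maximized over all distributions, uniform or not. We show that no polynomial gap remains. For infinitely many $n$, we construct a length-$n$ pattern all of whose maximum likelihood distributions have finite support of size $n^{\Omega(\log n/\log\log n)}$. A gap at order $n^2$ does remain if no symbol appears exactly twice.

## I. SUMMARY

The number of species in a habitat, or of distinct values in a database, is often estimated from the repeats in a sample. For uniform sampling, Orlitsky, Santhanam and Viswanathan [1] noted that the maximum likelihood estimate from $n$ samples never lies in $[n^2,\infty)$. No repeats give an infinite estimate, one repeat gives about $n^2/2$, and further repeats give less. This is natural, since $n$ samples cannot tell much larger populations from infinite ones.

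That explanation seems to have little to do with uniformity. We therefore ask whether the gap survives without it. Must a finite maximum likelihood estimate be $O(n^2)$, or at least polynomial in $n$?

Formally, the *pattern* of a sample replaces each symbol by its order of first appearance. The *prevalence* $\varphi_j$ is the number of symbols appearing $j$ times. For example, $b,e,b,t,e,b,o$ has pattern $1213214$, with $\varphi_1=2$ and $\varphi_2=\varphi_3=1$.

A distribution consists of atoms and possibly a continuous part, whose draws never repeat. A *pattern maximum likelihood* (PML) distribution maximizes the probability of the observed pattern. Its support size is the population estimate, and is infinite if there is a continuous part.

### A. Earlier work

PML was introduced in [2]. A PML distribution always exists [2], [3], and for $n\ge2$ it has finitely many atoms [2, Corollary 5]. If $n\ge2$ and $\varphi_1\le1$, its support size is at most twice the number of distinct symbols observed [2], [4].

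Charikar, Shiragur and Sidford [5, Lemma 4.1] showed that for every pattern, some distribution with all nonzero probabilities at least $1/(2n^2)$ comes within a factor $e^{-6}$ of the maximum likelihood. Thus the gap persists for approximate maximizers. We know of no earlier example of an exact maximizer with more than $O(n^2)$ atoms.

In Poisson mixture models, instability of species estimates due to mass near zero is well known [6], [7]. Those models allow real mixing weights, whereas PML must choose a whole number of atoms.

### B. Our approach

Theorem 12 answers the question in the negative. For infinitely many $n$ there is a length-$n$ pattern such that every PML distribution has finite support, yet puts more than a quarter of its probability on elements with probabilities below
$$n^{-c\log n/\log\log n},$$
where $c>0$ is an absolute constant. In particular, the lemma of [5] has no exact version with any inverse polynomial in place of $1/(2n^2)$.

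The idea is as follows. Breaking the continuous part into small atoms changes the log-likelihood by about $\varepsilon\sigma$, where $\sigma$ is the sum of their squares and $\varepsilon$ depends on the pattern. A tiny positive $\varepsilon$ should therefore give a huge finite estimate. We construct patterns with $\varepsilon$ close to zero and one symbol appearing $M\approx\log n/\log\log n$ times. This symbol makes $\varepsilon$ depend on the value and derivative of $\sum_j\varphi_jz^j$ at a point very near the integer $M$. The prevalences then serve as digits with which to tune $\varepsilon$.

Most of the work goes into locating the global maximizers. For this we adapt the gradient function of mixture likelihoods [8] and use standard Fourier estimates.

Our patterns are designed, and we make no claim about typical samples. We also do not determine how large a finite estimate can be.

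## II. PRELIMINARIES: THE LIKELIHOOD OF A PATTERN

A *configuration* $\omega$ consists of a continuous mass $q\ge0$ and finitely many atoms $x_i>0$. Let
$$g_x(z)=e^{-x}\Big(1+\sum_{j\ge1}z_jx^j\Big),\qquad G_\omega=e^{q(z_1-1)}\prod_i g_{x_i},\qquad \mathcal L_\omega(\varphi)=[z^\varphi]G_\omega .$$
If $\omega$ is $\nu$ times a distribution, then $\mathcal L_\omega(\varphi)\prod_j\varphi_j!$ is $e^{-\nu}\nu^n$ times the probability of the pattern. So the maximizers of $\mathcal L_\omega(\varphi)$, which we call *optimal*, are exactly $n$ times the PML distributions.

As a function of one atom $x$, the likelihood is $e^{-x}$ times a polynomial with nonnegative coefficients. Hence no atom of an optimal configuration exceeds the largest multiplicity.

We write $\mathbf e_j$ for unit vectors. Together with the bound for $\varphi_1\le1$ quoted above, the next lemma gives a gap at order $n^2$ whenever $\varphi_2=0$.

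**Lemma 1.** If $\varphi_2=0$ and $\varphi_1\ge2$, a PML distribution has at most $\max\{10n,\,3n^2/(\varphi_1-1)\}$ atoms.

*Proof.* Let $y\le1/10$ be an atom of an optimal $\omega$, and delete it to get $\omega'$. Let $a_0,a_j,a_{11}$ be the values of $\mathcal L_{\omega'}/\mathcal L_\omega(\varphi)$ at $\varphi$, $\varphi-\mathbf e_j$ and $\varphi-2\mathbf e_1$. Then $a_2=0$, and $e^{-x}\sum_ja_jx^j$ attains its maximum $1$ at $x=y$.

Taking $x=j$ gives $a_j\le(e/j)^j$. Hence $\sum_{j\ge3}a_jy^j\le y^3$, and stationarity gives
$$a_1=e^y-\sum_{j\ge3}ja_jy^{j-1}\ge1-3y^2\ge0.97.$$
Turning $y$ into continuous mass cannot help, so $a_{11}y^2/2\le y^3$.

Coefficientwise, $\partial G_{\omega'}/\partial z_1\le nG_{\omega'}$, so $(\varphi_1-1)a_1\le na_{11}$. Thus $y\ge0.48(\varphi_1-1)/n$. The total mass is $n$, and the bound follows. ∎

## III. A FAMILY OF PATTERNS

### A. The prevalences

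Let $N,L\to\infty$ be integers such that $\beta=N-2eL$ stays bounded. Let $M\ge7$ be the least integer with $M^{M-6}\ge N^{1.01}$, and put $D=\lfloor M/20\rfloor$ and $A=\lfloor N^{0.1}\rfloor$. Then
$$M\sim\frac{1.01\log N}{\log\log N},\qquad M^M=N^{1.01+o(1)},\qquad M^D\le N^{0.051},$$
and $C^M=N^{o(1)}$ for each constant $C$.

Call $\varphi$ *admissible* if
$$\varphi_1=F\in[4L,5L],\qquad \varphi_2=L,\qquad \varphi_5\in\Big[\frac N{5000},\frac N{1000}\Big],\qquad \varphi_M=1,$$
if $0\le\varphi_j\le2A$ for $6\le j\le D$, if $\varphi_j=0$ for all other $j>D$, and if $Z(z)=\sum_{j=3}^D\varphi_jz^j$ satisfies
$$Z(1)=N-5L,\qquad Z'(1)=N-4L. \tag{1}$$
Equivalently, (1) says that
$$\varphi_3=3N-16L+\sum_{j=5}^D(j-4)\varphi_j,\qquad \varphi_4=11L-2N-\sum_{j=5}^D(j-3)\varphi_j.$$
Put
$$s_0=F-2L,\qquad \lambda=\frac{L}{F-L},\qquad R=\sum_{j=6}^D\varphi_j.$$
Then $n=s_0+N+M$ and $(R+1)M^D\le N^{1/5}$.

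Below, $N$ is large and $c,C$ denote positive constants. All estimates are uniform over admissible $\varphi$ and optimal $\omega$.

### B. A probabilistic form of the likelihood

With $b=e\varphi_5/N$, define
$$W(x)=\sum_{j=0}^5w_jx^j=1+x+\frac{x^2}2+(3e-8)x^3+\Big(\frac{11}2-2e\Big)x^4+bx^3(x-1)^2$$
and $h(x)=x-\log W(x)$. All $w_j$ are bounded away from zero, and $W(1)=e$. Also $\varphi_j=Nw_j/e+O(N^{1/5})$ for $2\le j\le5$.

**Lemma 2.** We have $h(0)=h(1)=0$, $h(x)\ge cx^3(x-1)^2$ on $[0,2]$, and $h(x)\ge cx$ on $[2,\infty)$. Moreover, $h'(0)=h''(0)=0$, $h'''(0)\ge c$ and $h''(1)\ge c$.

*Proof.* The tangent at $1$ to $(e^x-1-x-x^2/2)/x^3$ is $(3e-8)+(11/2-2e)x$. Therefore
$$e^x-W(x)=x^3\sum_{i\ge2}\frac{x^i-1-i(x-1)}{(i+3)!}-bx^3(x-1)^2=x^3(x-1)^2\big(\Phi(x)-b\big).$$
Here $\Phi$ has positive Taylor coefficients, and $\Phi(0)\ge1/120>3b$. All the claims follow. ∎

Give each atom $x$ an independent type $j\in\{0,\dots,5\}$ with probability $w_jx^j/W(x)$. Let $S=(S_1,\dots,S_5)$ count the types $1,\dots,5$, with an independent Poisson$(q)$ variable added to $S_1$. Put
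$$E=\sum_ih(x_i),\qquad T_j=\sum_i\frac{x_i^j}{W(x_i)},\qquad \bar\varphi=(\varphi_1,\dots,\varphi_5).$$

Call the $R+1$ symbols of multiplicity at least $6$ *frequent*, and write $\mu_k$ for their multiplicities. For an injection $a$ from the frequent symbols to the atoms, let $S^a$ be $S$ with those atoms omitted. Expanding $G_\omega$ gives
$$\mathcal L_\omega(\varphi)=\frac{e^{-E}}{w^{\bar\varphi}\prod_{j\ge6}\varphi_j!}\sum_a\Pr(S^a=\bar\varphi)\prod_k\frac{x_{a(k)}^{\mu_k}}{W(x_{a(k)})}. \tag{2}$$
We abbreviate $\mathcal N=(N/e)^R\big/\big(w^{\bar\varphi}\prod_{j\ge6}\varphi_j!\big)$.

## IV. THE SHAPE OF THE ESTIMATE

### A. Coarse bounds

Let $K$ be the number of atoms in $[1/2,2]$, and let $d=|K-N|+\sqrt{NE}+E$. Call $\omega$ *regular* if its atoms are at most $M$ and $d=O(\sqrt{N\log N})$. In that case $E=O(\log N)$.

**Lemma 3.** Every optimal $\omega$ is regular, and
$$\mathcal L_\omega(\varphi)\ge c\,\mathcal N M^Me^{-M}N^{-5/2}. \tag{3}$$

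*Proof.* Consider $N$ atoms at $1$, one atom at $M$, and continuous mass $s_0$. In (2), keep the $(1+o(1))N^R$ injections that send the symbol of multiplicity $M$ to the atom $M$. For these, $S^a$ is a multinomial plus a Poisson variable, with mean within $O(N^{1/5})$ of $\bar\varphi$. The local limit theorem gives (3).

Now let $\omega$ be optimal and $3\le j\le D$. The function $x^j/W(x)$ is $O(x^3)$ on $[0,1/2]$, within $CM^D|x-1|$ of $1/e$ on $[1/2,2]$, and at most $M^D$ on $[2,M]$. By Lemma 2 and Cauchy–Schwarz,
$$|T_j-K/e|\le CM^D(\sqrt{KE}+E)\le CM^Dd. \tag{4}$$
For $j=3$ the factor $M^D$ is not needed. Similarly, $T_M\le CM^M(K+E)\le N^Ce^{d/N}$.

The variable $S_3$ is a sum of independent indicators with mean $w_3T_3$. Put $\gamma=(|w_3T_3-\varphi_3|-R-1)_+$ and $\Lambda(x)=\min(x^2/N,x)$. Chernoff's bound gives
$$\Pr(S^a=\bar\varphi)\le\Pr(|S_3-\varphi_3|\le R+1)\le e^{-c\Lambda(\gamma)}.$$
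By (4) with $j=3$, we have $d\le C(\gamma+\sqrt{NE}+E+N^{1/5})$. Hence $\Lambda(d)\le C(\Lambda(\gamma)+E+1)$.

Dropping injectivity in (2) and using (4) now gives
$$\mathcal L_\omega(\varphi)\le\mathcal N N^C\exp\big(CN^{-4/5}d-c\Lambda(d)\big).$$
Comparison with (3) yields $d=O(\sqrt{N\log N})$. ∎

**Lemma 4.** Let $\omega$ be regular and $p=\Pr(S=\bar\varphi)$. If $S'$ is $S$ with at most $R+1$ atoms omitted, then for all $y,y'\in\mathbb Z^5$,
$$\Pr(S'=y')=O(N^{-5/2}),\qquad |\Pr(S'=y')-\Pr(S=y)|\le C(R+1+|y-y'|)N^{-3}. \tag{5}$$
Moreover,
$$\mathcal L_\omega(\varphi)=(1+o(1))\,\mathcal Ne^{-E}T_M\big(p+O(N^{-2.8})\big). \tag{6}$$
If also $p\ge cN^{-5/2}$ and $T_M\ge N$, then for all integer vectors $v\ge0$,
$$\frac{\mathcal L_\omega(\varphi-v)}{\mathcal L_\omega(\varphi)}\le C\prod_{j\le5}w_j^{v_j}\prod_{j\ge6}N^{-v_j/2}. \tag{7}$$
For bounded $v$ supported on $\{1,\dots,5\}$, this ratio is $(1+o(1))\prod_jw_j^{v_j}$.

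*Proof.* Let $\chi_x(\theta)$, for $\theta\in[-\pi,\pi]^5$, be the characteristic function of one atom's contribution to $S$. Always $|1-\chi_x(\theta)|\le|\theta|$. For $x\in[1/2,2]$ we have $|\chi_x(\theta)|\le e^{-c|\theta|^2}$, and at least $N/2$ such atoms remain in $S'$. Fourier inversion gives (5).

In (2), assign the symbol of multiplicity $M$ first. Its choices have total weight $T_M$. Each later symbol, of multiplicity $j$, has choices of total weight between $T_j-(R+1)M^D$ and $T_j$. By (4), the total weight of all injections is $(1+o(1))T_M(N/e)^R$. With (5), this proves (6).

The same calculation applies to $\varphi-v$. Removing a frequent symbol contributes a factor at most $eR/N$, or $1/T_M$ for multiplicity $M$. This gives the remaining claims. ∎

### B. Three levels

**Lemma 5.** An optimal $\omega$ consists of

* one atom $X=M+O(\sqrt M)$;
* $K=N+O(\sqrt N)$ atoms with a common value $x=1+O(N^{-1/2})$;
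* *small* atoms, each $o(1)$, and continuous mass, either of which may be absent.

Let $s$ be the total mass of the last group. Let $\sigma$ and $\tau$ be the sums of the squares and of the cubes of the small atoms. Then
$$s=s_0+O(\sqrt N),\qquad \sigma=O(\sqrt N),\qquad \tau=O(1).$$
Also $p\ge cN^{-5/2}$ and $T_M\ge N$.

*Proof.* By (3), (5) and (6),
$$e^{-E}T_M\ge cM^Me^{-M}=N^{1.01+o(1)}.$$
Atoms at most $2$ contribute at most $C2^M(K+E)=N^{1+o(1)}$ to $T_M$. There are $O(\log N)$ larger atoms. Let $X$ be the largest, and write $E=h(X)+E'$. Since $x^M/W(x)$ increases,
$$Ce^{-E'}X^Me^{-X}\log N\ge M^Me^{-M}.$$
Thus $E'=O(\log\log N)$, so all other atoms are $O(\log\log N)$. Their contribution to $T_M$ is at most $N^{1+o(1)}$, and so $T_M\sim X^M/W(X)$.

Now (3) and (6) give
$$e^{-E'}\cdot\frac{X^Me^{-X}}{M^Me^{-M}}\cdot\big(N^{5/2}p+o(1)\big)\ge c.$$
Each factor is bounded above, so each is bounded below. Hence $E'=O(1)$, $X=M+O(\sqrt M)$ and $p\ge cN^{-5/2}$. In particular, all atoms other than $X$ are bounded.

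Replace one of these atoms by a variable $y$. By (5), all of Lemma 4 applies to the remaining configuration. As a function of $y$, the likelihood is therefore proportional to $e^{-h(y)}+o(1)$, uniformly on bounded complex sets. The original atom maximizes this function, so it is within $o(1)$ of $0$ or $1$.

Next replace two atoms near $1$ by $y,y'$. The likelihood is proportional to $e^{-h(y)-h(y')}+o(1)$. By Cauchy's estimates, its logarithm is strictly concave on a fixed neighborhood of $(1,1)$. It is also symmetric, so the two atoms are equal. The bound $E'=O(1)$ now gives $x=1+O(N^{-1/2})$ and $\tau=O(1)$.

Finally, by (5), a ball of radius $c\sqrt N$ about $\bar\varphi$ has probability bounded below. Each $S_j$ has variance at most its mean, so Chebyshev's inequality puts that mean within $O(\sqrt N)$ of $\varphi_j$. Up to $O(\sqrt N)$, the means of $S_3,S_2,S_1$ are
$$Kw_3/e,\qquad K/(2e)+\sigma/2,\qquad K/e+s+O(\sigma).$$
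These give the bounds on $K$, $\sigma$ and $s$ in turn. ∎

**Lemma 6.** An optimal $\omega$ cannot have both a small atom and continuous mass.

*Proof.* We use a stationarity polynomial, as in [2, Theorem 4]. Let
$$U(y)=\frac{[z^\varphi]\,G_\omega\log g_y}{\mathcal L_\omega(\varphi)},$$
with the logarithm expanded formally in $z$. The derivative of $\log\mathcal L_\omega$ in an atom $x_i$ is $U'(x_i)$, so $U'(x_i)=0$. Its derivative in $q$ is $U'(0)$.

Suppose $q>0$. Then $U'(0)=0$. Turning an amount $y$ of continuous mass into an atom multiplies $G_\omega$ by
$$1+y^2(z_2-z_1^2/2)+O(y^3), \tag{8}$$
so $U''(0)\le0$.

By Lemma 4, $U+h\to0$ uniformly on $|y|\le1/3$, with (7) dominating the series. Hence $U'''<0$ on a fixed interval $[0,y_0]$. It follows that $U'<0$ on $(0,y_0]$, which excludes small atoms. ∎

### C. Reduction to five parameters

Define
$$H=e^{s(z_1-1)+\sigma(z_2-z_1^2/2)},\qquad \mathcal L^*(K,x,s,\sigma,X)=[z^\varphi]\,H\,g_x^K\,g_X .$$
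For $\sigma=0$, this is the likelihood of a configuration with no small atoms.

**Lemma 7.** For optimal $\omega$, we have $\mathcal L_\omega(\varphi)\le\mathcal L^*(K,x,s,\sigma,X)$.

*Proof.* Formula (2) also holds for $\mathcal L^*$, with three changes. The sum $E$ omits the small atoms, injections avoid them, and in the Fourier integral for $\Pr(S^a=\bar\varphi)$ each small atom's $\chi_y$ is replaced by
$$\chi_y^*=\exp\Big(y(e^{i\theta_1}-1)+\frac{y^2}2(e^{i\theta_2}-e^{2i\theta_1})\Big).$$
For $y\le1/2$, both $\chi_y$ and $\chi_y^*$ have modulus at most $1$. They agree through order $y^2$ and both equal $1$ at $\theta=0$. So they differ by $O(y^3|\theta|)$.

By telescoping, each integral changes by $O(\tau N^{-3})$, a relative change of $O(\tau N^{-1/2})$. Injections that use a small atom form a fraction $O((R+1)\tau/N)$ of the sum in (2). The small atoms contribute at least $c\tau$ to $E$. Thus
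$$\mathcal L_\omega\le e^{-c\tau}\big(1+O(\tau N^{-1/2})\big)\mathcal L^*\le\mathcal L^*. \qquad ∎$$

## V. FINITE OR INFINITE: THE CRITICAL QUANTITY

### A. Local expansion

Put $V=K-N+5L$, $\rho=X/x$, $B_x=1+xz_1+x^2z_2$ and $z_0=1$. Define
$$J=[z_1^Fz_2^L]\,HB_x^V,\qquad Y_j=\frac{Vx^j}{J}\,[z_1^Fz_2^L]\,z_jHB_x^{V-1}\quad(j=0,1,2).$$
Sum over the multiplicity assigned to the atom $X$, and use (1). Up to a constant depending only on $\varphi$, we find that $\log\mathcal L^*$ equals
$$\mathcal F=M\log X-X+\Psi+\Pi,$$
where
$$\Psi=-Kx+(N-4L)\log x+\log\frac{K!}{V!}+\log J,$$
$$\Pi=\log\Big(1+\rho^{-M}\big(Y_0+Y_1\rho+Y_2\rho^2+Z(\rho)\big)\Big).$$
Thus $\varphi_3,\dots,\varphi_D$ enter only through $Z(\rho)$. In particular, $\mathcal F$ makes sense for admissible $Z$ with real coefficients.

We use the coordinates
$$\xi=(\kappa,t,\zeta,\sigma)=\big(K-N,\;L(x-1),\;s-s_0,\;\sigma\big).$$
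The *box* is the set $|\xi|\le C_0\sqrt L$, $|X-M|\le C_0\sqrt M$. By Lemma 5, we may fix $C_0$ so that it contains the parameters of every optimal configuration.

To allow complex $K$, write $J$ and the numerators of the $Y_j$ as Fourier integrals, with $z_1=e^{i\theta_1}$ and $z_2=e^{i\theta_2}/2$. On a small fixed disc $|\theta|\le\theta_0$, use principal powers. Outside it, freeze $K$ at $N$. Factorials are extended by the gamma function.

The outer integrals are exponentially small relative to the inner ones. So this convention changes nothing at $K=N$, and changes $\mathcal F$ by $O(e^{-cL})$ at other integers $K$.

**Lemma 8.** Uniformly for complex $\xi=O(\sqrt L)$,
$$\Psi(\xi)=\text{const}-\frac{Q(\xi)}{2L}+O(L^{-1/2}),\qquad (Y_0,Y_1,Y_2)=(2,2,1)L+O(\sqrt L),$$
where $Q$ is the positive definite form
$$Q=\Big(\frac15-\frac1{2e}\Big)\kappa^2+\frac25\kappa t+\Big(2e-\frac{14}5\Big)t^2+\frac54\Big(\frac\kappa5+\frac{6t}5+\frac\sigma2\Big)^2+\lambda\Big(\frac\kappa2+t+\zeta-\frac{3\sigma}4\Big)^2 .$$
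Furthermore,
$$L\nabla\Psi(\xi)=\ell-\tfrac12\nabla Q(\xi)+O\big(L^{-1/2}(1+|\xi|)\big), \tag{9}$$
where, for a fixed polynomial $\ell_0$,
$$\ell=\Big(\frac\beta{2e}+\ell_0(\lambda),\ \frac{\lambda(1-\lambda)}2,\ -\frac{\lambda^2}2,\ \frac{3\lambda^2+4\lambda-1}8\Big).$$

*Proof.* Take the factor $2^L(1+x+x^2/2)^V$ out of the integral for $J$. Together with the explicit terms of $\Psi$, it gives the first three terms of $Q$, by Stirling's and Taylor's formulas.

On $|\theta|\le\theta_0$, the logarithm of the remaining integrand is
$$i\Delta\cdot\theta-\tfrac L2\,\theta^{\mathsf T}\Sigma\theta+O\big(|\theta|+\sqrt L|\theta|^2+L|\theta|^3\big),$$
where
$$\Delta=\Big(\frac{2\kappa}5+\frac{2t}5+\zeta-\sigma,\ \frac\kappa5+\frac{6t}5+\frac\sigma2\Big),\qquad \Sigma=\begin{pmatrix}s_0/L+6/5&-2/5\\-2/5&4/5\end{pmatrix}.$$
The integral is therefore a constant times $\exp(-\Delta^{\mathsf T}\Sigma^{-1}\Delta/2L)\,(1+O(L^{-1/2}))$. Since
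$$\Delta^{\mathsf T}\Sigma^{-1}\Delta=\tfrac54\Delta_2^2+\lambda(\Delta_1+\Delta_2/2)^2,$$
this gives the last two terms of $Q$. The integrals for the $Y_j$ shift $\Delta$ by $O(1)$, which proves their estimate.

The first three terms of $Q$ form a binary form with determinant $(2e^2-8e+7)/(5e)>0$. Hence $Q$ is positive definite.

Cauchy's estimates give $L\nabla^2\Psi=-\frac12\nabla^2Q+O(L^{-1/2})$. It remains to find the gradient at $\xi=0$. When $\sigma=0$,
$$J=\binom VLx^{2L}\,[z^F]\,e^{s(z-1)}(1+xz)^{V-L}.$$
Let $I$ be the sum of independent Poisson$(s_0)$ and Binomial$(4L,1/2)$ variables. It has mean $F$, variance $v=L/\lambda$ and third cumulant $s_0=(1-\lambda)v$. Its centered characteristic function is
$$e^{-v\theta^2/2}(1-is_0\theta^3/6)+O\big((L\theta^4+L^2\theta^6)e^{-cL\theta^2}\big).$$
Integrating against $e^{ij\theta}-1$ gives, for $j=1,2$,
$$r_j:=\frac{\Pr(I=F-j)}{\Pr(I=F)}=1+\frac{\lambda}{2L}\big(j(1-\lambda)-j^2\big)+O(L^{-3/2}).$$
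Direct differentiation at $\xi=0$ gives
$$L\,\partial_t\Psi=s_0(1-r_1),\qquad \partial_\zeta\Psi=r_1-1,\qquad \partial_\sigma\Psi=\frac{L(1+r_1)}{4L+1}-\frac{r_2}2 .$$
These yield the last three entries of $\ell$. For the first entry, up to $O(L^{-3/2})$,
$$\Psi(1,0,0,0)-\Psi(0)=\log\frac{(N+1)(1+r_1)}{e(4L+1)}=\frac1L\Big(\frac{\beta+1}{2e}-\frac{1+\lambda^2}4\Big).$$
The Hessian estimate converts this difference into the derivative. ∎

On complex boxes, $\Pi=O(N^{-0.01+o(1)})$. Therefore, in the *rescaled* variables $\xi/\sqrt L$ and $(X-M)/\sqrt M$, the function $\mathcal F$ is a constant minus a positive definite quadratic form, up to $o(1)$ in $C^2$. In particular, it is uniformly strongly concave on the box.

### B. The reference point

Let $\Xi_0$ maximize $\mathcal F$ on the slice $\kappa=\sigma=0$ of the box. It is unique, lies in the interior of the slice, and depends continuously on $Z$. Define
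$$\varepsilon=\varepsilon(Z)=\partial_\sigma\mathcal F(\Xi_0),\qquad \delta=\varphi_5M^{6-M}=N^{-0.01+o(1)},\qquad \lambda^*=\frac{2e-1}{8e-7}\approx0.3009.$$

**Lemma 9.** At $\Xi_0$ we have $M-\rho\sim\delta$, and
$$8(2e-1)L\varepsilon=(8e-7)(\lambda-\lambda^*)-6\delta+o(\delta). \tag{10}$$
There is a constant $\beta^*$ such that $\partial_\kappa\mathcal F(\Xi_0)=o(1/L)$ whenever $\lambda\to\lambda^*$ and $\beta\to\beta^*$.

*Proof.* Let $\delta'=-\rho\,\partial_\rho\Pi$, with the $Y_j$ held fixed. The term $\varphi_5\rho^5$ dominates $Z(\rho)+\sum_jY_j\rho^j$ and its derivative in $\rho$. So on the real box,
$$\delta'\sim M\varphi_5\rho^{5-M}=N^{-0.01+o(1)}.$$
By Lemma 8 and Cauchy's estimates, $\nabla_\xi Y_j=O(1)$. Hence
$$X\partial_X\Pi=-\delta',\qquad L\nabla_\xi\Pi=(0,\delta',0,0)+o(\delta').$$

Stationarity in $X$ gives $M-X=\delta'$. Stationarity in $t$ and $\zeta$, together with (9), gives $t,\zeta=O(1)$. Thus $\rho=M-\delta'+O(M/L)$. It follows that $\rho^M\sim M^M$ and $\delta'\sim\delta$.

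With errors $o(\delta)$, the equations for $\zeta$ and $t$ are
$$\lambda(t+\zeta)=-\frac{\lambda^2}2,\qquad (2e-1)t+\lambda(t+\zeta)=\frac{\lambda(1-\lambda)}2+\delta .$$
So $(2e-1)t=\lambda/2+\delta+o(\delta)$. By (9),
$$L\varepsilon=\frac{3\lambda^2+4\lambda-1}8-\frac34t+\frac34\lambda(t+\zeta)+o(\delta)=\frac{4\lambda-1}8-\frac34t+o(\delta),$$
which is (10).

Finally, $L\partial_\kappa\mathcal F(\Xi_0)$ is $\beta/(2e)$ plus a continuous function of $\lambda$, up to $o(1)$. Choose $\beta^*$ to make this vanish at $\lambda^*$. ∎

**Lemma 10.** Suppose that $\lambda\to\lambda^*$, $\beta\to\beta^*$, the prevalences are integers, and $0<\varepsilon=o(1/L)$. Then every optimal $\omega$ has no continuous mass, and $0<\sigma\le CL\varepsilon$.

*Proof.* Let $\Xi$ be the parameters of $\omega$. The point $\Xi_0$ describes an actual configuration. So Lemma 7 gives $\mathcal F(\Xi)\ge\mathcal F(\Xi_0)$, up to $O(e^{-cL})$ if $\kappa\ne0$. Strong concavity and Lemma 9 give
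$$L\big(\mathcal F(\Xi)-\mathcal F(\Xi_0)\big)\le o(1)|\kappa|+L\varepsilon\sigma-c(\kappa^2+\sigma^2).$$
Since $\kappa$ is an integer and $L\varepsilon=o(1)$, this forces $\kappa=0$. It then gives $\sigma\le CL\varepsilon$.

If $\sigma=0$, then $\Xi=\Xi_0$ by uniqueness. By (8), turning a small amount $y$ of continuous mass into an atom would multiply the likelihood by $1+\varepsilon y^2+O(y^3)>1$. Hence $\sigma>0$, and Lemma 6 excludes continuous mass. ∎

## VI. MANY PREVALENCES: TUNING THE ESTIMATE

It remains to make $\varepsilon$ positive and superpolynomially small with integer prevalences. We use a positional expansion that matches a value and a derivative at once.

**Lemma 11.** Let $0<u<1$, $0\le\alpha<1$ and $D\ge10$. There is an integer polynomial $f$ of degree at most $D-5$, with coefficients at most $6u^{-3}$ in absolute value, such that
$$|f(u)-\alpha|\le2Du^{D-8},\qquad |f'(u)|\le2Du^{D-8}.$$

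*Proof.* Write $\equiv$ for equality of value and derivative at $y=u$. Suppose that $\alpha-f(y)\equiv y^i(a+a'y)$ with $a,a'\in[0,1)$. This holds initially with $f=0$ and $i=0$. We have
$$a+a'y\equiv y^2\Big[\Big(\frac{3a}{u^2}+\frac{2a'}u\Big)-\Big(\frac{2a}{u^3}+\frac{a'}{u^2}\Big)y\Big].$$
Take the floors of the two coefficients in the bracket as the coefficients of $y^{i+2}$ and $y^{i+3}$ in $f$. The supposition now holds with $i+2$. Continue until $i$ is $D-7$ or $D-6$. The remainder then satisfies both bounds. ∎

**Theorem 12.** There is a constant $c>0$ such that, for infinitely many $n$, some length-$n$ pattern has the following property. Every PML distribution has finite support, and puts more than $1/4$ of its probability on elements with probabilities below $n^{-c\log n/\log\log n}$. In particular, its support size is finite and exceeds
$$\tfrac14\,n^{c\log n/\log\log n}.$$

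*Proof.* Since $e$ is irrational, we can let $N,L\to\infty$ with $N-2eL\to\beta^*$. Put $\delta_0=NM^{6-M}$. Changing $F$ by one changes $\lambda$ by $O(1/L)$, and $1/4<\lambda^*<1/3$. So we can choose an integer $F\in[4L,5L]$ with
$$(8e-7)(\lambda-\lambda^*)=\frac{6\delta_0}{2000}+O(1/L).$$
In particular, $\lambda\to\lambda^*$.

Set $\varphi_6=\dots=\varphi_D=A$, and let $\varphi_5$ vary over the reals. By (10), $\varepsilon\ge c\delta_0/L$ at $\varphi_5=N/4000$, and $\varepsilon<0$ at $\varphi_5=N/1500$. Some intermediate value therefore gives a real polynomial $Z$ with
$$\varepsilon(Z)=N^{-D/200}.$$
Let $\rho$ be the ratio at its reference point. By Lemma 9, $u=M-\rho=N^{-0.01+o(1)}$.

Apply Lemma 11 with this $u$ and with $\alpha$ the fractional part of $\varphi_5$. Put
$$\tilde Z(z)=Z(z)+z^3(z-1)^2\big(f(M-z)-\alpha\big).$$
This polynomial has integer coefficients and satisfies (1). Its coefficients differ from those of $Z$ by at most
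$$CDu^{-3}(M+1)^D\le N^{0.081+o(1)}<A.$$
Hence it is admissible and defines a pattern.

The values and derivatives of $Z$ and $\tilde Z$ at $\rho$ differ by at most
$$\eta=CM^5Du^{D-8}=N^{-(0.01+o(1))D}.$$
So at the reference point of $Z$, the rescaled gradients of the two functions $\mathcal F$ differ by $O(\eta)$. By strong concavity, the two reference points are within $O(\eta)$ in rescaled variables. The rescaled Hessians are bounded, so
$$\varepsilon(\tilde Z)=\varepsilon(Z)+O(\eta)\sim N^{-D/200}.$$

Lemma 10 applies to this pattern. Every optimal configuration has no continuous mass, and hence has finite support. Each small atom is at most $\sqrt\sigma\le CN^{1/2-D/400}$. Since $N\le n\le2N$, the corresponding PML probabilities are below $N^{-D/400}$. Here $D\sim0.0505\log n/\log\log n$, which gives the stated bound on the probabilities.

By Lemma 5, the small atoms have total probability
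$$\frac sn\to\frac{1/\lambda^*-1}{1/\lambda^*-1+2e}\approx0.299>\frac14 . \qquad ∎$$
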